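# How Many Projected Samples Does a Generative Model Cost?

Claude

*Autonomous unpublished manuscript*

## Abstract

A distribution is determined by the law of its random Gaussian projections, so a generative model can in principle be learned without any complete sample. We determine how much data this takes. Each of $s$ samples from a bounded 1-Lipschitz generator $G:[0,1]^k\to\mathbb R^n$, with uniform latent input, is observed through $m$ fresh, noiseless Gaussian projections. For fixed $k\ge2$, $m\ge1$ and $c>0$, and for $C\log^3s\le n\le s^{1-c}$, we prove that the minimax 1-Wasserstein error is
$$(n/s)^{\max\{\frac1{2k},\ \frac1k-\frac1m\}+o(1)}.$$
Thus $2k$ projections per sample give the same worst-case exponent as one, and each further projection improves it. Under the same assumptions, the minimax error for reconstructing an individual sample has exponent $\max\{0,\frac1k-\frac1m\}$. Learning the distribution therefore has a better exponent than reconstructing its samples exactly when $m<2k$. The results are information-theoretic, and we do not claim efficient algorithms.

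## 1 Introduction

Generative models are often wanted in settings where complete samples are hard to acquire. AmbientGAN [Bora et al. (2018)] trains a generator from lossy measurements, by requiring simulated measurements of its output to be distributed like the real ones. The first uniqueness theorem of that paper concerns the Gaussian-Projection model: one random inner product per sample determines the underlying distribution. Its experiments, on other measurement models, show that matching measurement distributions can work much better than reconstructing the samples and then training on them.

This leaves two questions. The uniqueness theorem is about infinite data, so it does not say how many samples are needed, or what is gained by measuring each one more thoroughly. The experiments compare against particular reconstruction methods, so they do not say whether a better method would close the gap.

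We answer both questions, in the worst case, for data produced by a bounded Lipschitz generator with $k\ge2$ latent variables and observed through $m$ Gaussian projections per sample. Both answers change at $m=2k$.

**Theoretical results.** Fix $k$ and $m$, and let the ambient dimension $n$ and the sample size $s$ satisfy $C\log^3s\le n\le s^{1-c}$. The minimax errors are $(n/s)^{\gamma+o(1)}$, with the following exponents $\gamma$.

| Projections per sample | Learning the distribution | Reconstructing a sample |
|---|---|---|
| $1\le m\le k$ | $1/(2k)$ | $0$ |
| $k<m<2k$ | $1/(2k)$ | $1/k-1/m$ |
| $m\ge2k$ | $1/k-1/m$ | $1/k-1/m$ |

About $\epsilon^{-k}$ complete samples suffice for Wasserstein error $\epsilon$. With one projection per sample the cost becomes about $n\epsilon^{-2k}$, and it stays there until $m$ exceeds $2k$. Beyond that point it is about $n\epsilon^{-km/(m-k)}$. For $m\le2k$ the optimal exponent is attained by an AmbientGAN with an explicit family of discriminators. For $m\ge2k$ it is attained by reconstructing the samples first.

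Our main contribution is the lower bound for learning. The measurements are noiseless, and for $m>k$ they lie on a set of measure zero, so an estimator can exploit structure at arbitrarily fine scales. We construct a random generator that hides its structure at all scales at once.

## 2 Related Work

The closest work is on identifiability. Theorem 5.2 of [Bora et al. (2018)] derives uniqueness from the Cramér–Wold theorem. [Tachella et al. (2022; 2023)] show that a signal set of box dimension $k$ is determined by its images under $K$ generic operators with $m>k+n/K$ rows. They also observe that identifying a model and recovering its signals are different problems. These identifiability theorems assume access to the whole measurement distribution or measurement set. We know of no earlier minimax rate for an unknown Lipschitz generator in this model.

Quantitative Cramér–Wold inequalities for general measures have exponents that necessarily deteriorate with $n$ [Bobkov & Götze (2024); Niles-Weed & Shkrob (2026)]. Better inequalities hold for finitely supported measures [Doss et al. (2023)]. For $m=1$ our model is also a random coefficient regression. This has been studied for smooth densities in fixed dimension [Hoderlein et al. (2010)] and for finite mixtures [Chen et al. (2020)].

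When the generator is *known*, the number of measurements needed for recovery is well understood [Bora et al. (2017); Kamath et al. (2020); Liu & Scarlett (2020)]. A generic projection is injective on a set of box dimension $k$ when $m>2k$ [Sauer et al. (1991)]. Hölder bounds for the inverse appear in [Hunt & Kaloshin (1999); Barański et al. (2023)]. Our decoder uses their union bound, which loses a factor $N^{1/m}$ over $N$ candidate points. The same factor appears in Theorem 1.5 of [Niles-Weed & Shkrob (2026)].

We also borrow the conditional second moment method, as used for example by [Reeves et al. (2019)], random Fourier features [Rahimi & Recht (2007)], randomly shifted grids [Indyk & Thaper (2003)], and random embeddings into a fixed dimension [Matoušek (1990)].

## 3 Notation and our approach

Fix integers $k\ge2$ and $m\ge1$. Constants $C$ depend only on $k$ and $m$, unless a subscript says otherwise, and may change from line to line. We assume $s\ge3$ and write $\Lambda=\log s$. The Euclidean norm is $|\cdot|$, and $d_W$ is the 1-Wasserstein distance.

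Let $\mathcal G$ be the set of 1-Lipschitz maps from $[0,1]^k$ into the unit ball of $\mathbb R^n$. For $G\in\mathcal G$, let $p_G$ be the law of $G(Z)$, with $Z$ uniform on $[0,1]^k$.

The following heuristic guides the lower bound. Rescale so that the target error $\epsilon$ becomes a constant. A generator can then send $N\approx\epsilon^{-k}$ latent cells to independent random points of the unit sphere. At each finer level $\ell$, it can displace each of $N_\ell=2^{k\ell}N$ cells by an independent vector of length about $2^{-\ell}$.

A cell of level $\ell$ has mass $1/N_\ell$, and its projection occupies a fraction $2^{-m\ell}$ of measurement space. It therefore raises the local density of measurements by a relative amount $2^{m\ell}/N_\ell$. The evidence for its position is about
$$\frac{s}{N_\ell}\log\Big(1+\frac{2^{m\ell}}{N_\ell}\Big),$$
while locating it in $\mathbb R^n$ requires evidence of order $n$. If $m\le2k$, the evidence is largest at the coarsest level, where it is about $s/N^2$. If $m>2k$, it is largest where $2^{m\ell}\approx N_\ell$, and there it is about $s/N^{m/(m-k)}$. These are the two regimes.

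## 4 Measurement Model

**Gaussian-Projection with $m$ rows.** Let $X_1,\dots,X_s$ be IID from $p_G$. Independently, let $\Theta_1,\dots,\Theta_s$ be $m\times n$ matrices with IID standard Gaussian entries. The dataset consists of the pairs $(\Theta_i,y_i)$, where $y_i=\Theta_iX_i$. The case $m=1$ is the model of [Bora et al. (2018)].

We study the two minimax risks
$$R_{\rm gen}=\inf_{\hat p}\sup_{G\in\mathcal G}\mathbb E\,d_W(\hat p,p_G),\qquad R_{\rm rec}=\inf_{\hat x}\sup_{G\in\mathcal G}\mathbb E\,|\hat x-X_1|.$$
Both estimators may use the entire dataset and may be randomized.

## 5 Theoretical Results

Define
$$\gamma_{\rm gen}=\max\Big\{\frac1{2k},\ \frac1k-\frac1m\Big\},\qquad\gamma_{\rm rec}=\max\Big\{0,\ \frac1k-\frac1m\Big\}.$$
We begin with the lower bounds. Appendix A contains all proofs.

**Theorem 5.1.** There is $C_0=C_0(k,m)$ such that, if $C_0\Lambda^3\le n\le s$, then $R_{\rm gen}\ge\Lambda^{-C}(n/s)^{\gamma_{\rm gen}}$.

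**Theorem 5.2.** Under the same assumption, $R_{\rm rec}\ge\Lambda^{-C}(n/s)^{\gamma_{\rm rec}}$.

Our first estimator keeps only the first projection $(\theta_i,y_{i1})$ of each sample. It uses the discriminators
$$D_{x,\omega}(\theta,y)=\cos\big(\omega(y-\langle\theta,x\rangle)\big),\qquad|x|\le1,\quad0\le\omega\le s,$$
in an AmbientGAN objective with linear quality function:
$$\hat G\in\arg\min_{G'\in\mathcal G}\ \max_{x,\omega}\ \Big|\frac1s\sum_{i=1}^sD_{x,\omega}(\theta_i,y_{i1})-\mathbb E_{Z,\theta}\,D_{x,\omega}\big(\theta,\langle\theta,G'(Z)\rangle\big)\Big|.$$

**Theorem 5.3.** If $n\le s$ and $0<\alpha<1$, then for every $G\in\mathcal G$,
$$\mathbb E\,d_W(p_{\hat G},p_G)\le C_\alpha\,(n\Lambda/s)^{(1-\alpha)/(2k)}.$$

Our second estimator learns a finite codebook from the measurements and decodes each sample with it.

**Theorem 5.4.** If $m>k$ and $n\le s$, then both $R_{\rm rec}$ and $R_{\rm gen}$ are at most $C\Lambda\,(n\Lambda^2/s)^{1/k-1/m}$.

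The four theorems, with the trivial bound $R_{\rm rec}\le1$, determine both exponents.

**Corollary 5.5.** Fix $c>0$. As $s\to\infty$ with $C_0\Lambda^3\le n\le s^{1-c}$,
$$R_{\rm gen}=(n/s)^{\gamma_{\rm gen}+o(1)},\qquad R_{\rm rec}=(n/s)^{\gamma_{\rm rec}+o(1)}.$$

## 6 Baselines

The "unmeasure" baselines of [Bora et al. (2018)] estimate each sample and fit a model to the estimates. Theorem 5.4 shows that this strategy attains the optimal exponent for $m\ge2k$, with a reconstruction map that is itself learned from the measurements.

For $m<2k$, in the range of Corollary 5.5, every reconstruction method has a worst-case error polynomially larger than the Wasserstein error of $\hat G$. No guarantee based on the accuracy of individual reconstructions can then be optimal. This does not exclude reconstructions that are individually inaccurate but have the right distribution collectively.

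## 7 Conclusion

For Lipschitz generators in high dimension, we have found the sample cost of Gaussian projections, and the point $m=2k$ at which learning stops being easier than reconstruction. Our hard generators are rough at many scales, so smoother classes may admit better rates. We leave open the exponent for fixed $n$, and whether efficient algorithms attain our rates.

## Appendix A

In A.1–A.4 we assume $C_0\Lambda^3\le n\le s$ with $C_0$ sufficiently large, so $s$ is large too. The other constants do not depend on $C_0$. Terms $o(1)$ tend to zero as $s\to\infty$, uniformly in $n$ and in the estimator. We write $h^\circ=h/|h|$.

### A.1 A random generator

Regard the latent cube as a torus, with sup-distance $\|z-z'\|$. Let $2\le M\le s$ and $1\le T\le C\Lambda$ be integers, to be chosen later. For $0\le\ell\le T$, put $M_\ell=2^\ell M$ and let $\Gamma_\ell$ be the grid of mesh $1/M_\ell$. It has $N_\ell=M_\ell^k$ points. Write $N=N_0$.

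Let $\varphi(u)$ equal $1$ on $[0,\frac14]$, $\cos(\pi(u-\frac14))$ on $[\frac14,\frac34]$, and $0$ beyond. For $v\in\Gamma_\ell$, set
$$\varphi_v(z)=\prod_{j=1}^k\varphi(M_\ell\|z_j-v_j\|),\qquad\Phi_\ell(z)=(\varphi_v(z))_{v\in\Gamma_\ell}.$$
Then $\Phi_\ell(z)$ is a unit vector with at most $2^k$ nonzero entries, and $\Phi_\ell$ is $CM_\ell$-Lipschitz. If $\|z-z'\|\ge2/M_\ell$, the vectors $\Phi_\ell(z)$ and $\Phi_\ell(z')$ have disjoint supports.

Fix the constants $a=2^{-k}e^{-4}/37$ and $\eta=2^{-k}a/250$. Put $r_0=1$, and $r_\ell=a2^{-\ell}$ for $\ell\ge1$. Let $W_\ell$ be a matrix with columns $w_v\sim\mathcal N(0,I_n/n)$, $v\in\Gamma_\ell$, with all columns at all levels independent. Define
$$H_j(z)=\sum_{\ell=0}^jr_\ell W_\ell\Phi_\ell(z).$$

Call a matrix $W$ *regular* if $\frac12|u|\le|Wu|\le2|u|$ for every $u$ with at most $2^{k+1}(T+1)$ nonzero entries. A Gaussian matrix as above, with $K$ columns, has this property for $j$-sparse vectors with probability at least $1-2e^{-n/C}$ once $n\ge Cj\log K$ [Baraniuk et al. (2008)]. Here $K\le s^C$, so $W=(W_0,\dots,W_T)$ is regular with probability $1-o(1)$.

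If $(W_0,\dots,W_j)$ is regular, then
$$\tfrac12\le|H_j|\le3,\qquad|H_j-H_0|\le2a,\qquad H_j\text{ and }H_j^\circ\text{ are }L\text{-Lipschitz},\tag{1}$$
where $L=C\Lambda M\ge3$. Also, for $\ell\le j$ and every real $\lambda$,
$$\|z-z'\|\ge2/M_\ell\quad\Longrightarrow\quad|H_j(z)-\lambda H_j(z')|\ge r_\ell/2.\tag{2}$$

We use three standard Gaussian bounds, which follow from Anderson's inequality and chi-square estimates. Let $\xi\sim\mathcal N(0,I_n/n)$, let $u$ be a fixed vector, and let $P$ be an orthogonal projection of rank at least $n/2$. Then
$$\mathbb P(|\xi|>2)\le e^{-n/2},\qquad\mathbb P(|u+\xi|\le t)\le(\sqrt e\,t)^n,\qquad\mathbb E|u+P\xi|^{-4m}\le C.\tag{3}$$

### A.2 The likelihood ratio of one measurement

Write $\Theta=(\Theta\Theta^\top)^{1/2}U$. The two factors are independent, and $U$ is uniform among matrices with orthonormal rows. Observing $(\Theta,\Theta X)$ is therefore equivalent to observing $(U,UX)$.

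Let $\sigma$ be the uniform measure on $S^{n-1}$, and let $q$ be the density of $UX$ for $X\sim\sigma$. Suppose a probability measure $\nu$ has a continuous density with respect to $\sigma$. For fixed $U$, let $\mathcal L_\nu(U,y)$ be the density of $UX$ at $y$ for $X\sim\nu$, divided by $q(y)$. This likelihood ratio is bounded and is continuous in $y$. Put
$$b=\sqrt{6m\Lambda/n},\qquad F_\nu(x)=\mathbb E_U\big[\mathbb I(|Ux|\le b)\,\mathcal L_\nu(U,Ux)\big].$$
For unit vectors, let $\Delta(x,x')=\sqrt{1-\langle x,x'\rangle^2}$. This is the distance from $x$ to the line through $x'$. It equals $\|xx^\top-x'x'^\top\|_F/\sqrt2$, so it satisfies the triangle inequality.

**Lemma A.1.** There is a map $\Psi$ from $S^{n-1}$ to a Euclidean space, with $\int\Psi\,d\sigma=0$ and $|\Psi|^2\le C\Lambda^m$, such that for all such $\nu$ and all $x\in S^{n-1}$,
$$F_\nu(x)\le1+\frac1s+\Big\langle\Psi(x),\int\Psi\,d\nu\Big\rangle+C\Lambda^m\int_{\Delta(x,x')\le\eta}\Delta(x,x')^{-m}\,d\nu(x').$$

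*Proof.* Put $n'=(n-m-2)/2$, so that $q(y)=q(0)(1-|y|^2)^{n'}$. Let $Y$ consist of $m$ coordinates of a uniform point of $S^{n-2}$. Its density is at most $Cn^{m/2}(1-|y|^2)^{n'-1/2}$.

For $x'\ne\pm x$, set $t=\langle x,x'\rangle$ and $\tau=\sqrt{(1+t)/2}$. The vectors $e_-=(x-x')^\circ$ and $e_+=(x+x')^\circ$ are orthonormal, and $x=\tau e_++\frac12|x-x'|e_-$. The vector $Ue_-$ has density $q$. Given $Ue_-=w$, the vector $Ue_+$ is distributed as $(I-ww^\top)^{1/2}Y$.

Writing the projected density as a limit of averages over balls $B_\epsilon\subset\mathbb R^m$ gives
$$F_\nu(x)=\lim_{\epsilon\to0}\int\mathbb E_U\Big[\frac{\mathbb I(|U(x-x')|\le\epsilon)}{\operatorname{vol}B_\epsilon}\cdot\frac{\mathbb I(|Ux|\le b)}{q(Ux)}\Big]d\nu(x').$$
Uniformly in $\epsilon$, the integrand is bounded by a multiple of $|x-x'|^{-m}$, which is $\nu$-integrable. Hence $F_\nu(x)=\int\kappa_b(\langle x,x'\rangle)\,d\nu(x')$, where
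$$\kappa_b(t)=(2-2t)^{-m/2}\,\mathbb E\big[\mathbb I(\tau|Y|\le b)\,(1-\tau^2|Y|^2)^{-n'}\big].$$
Let $\kappa\ge\kappa_b$ be the same expression without the indicator. The computation is valid for every $b<1$. Taking $\nu=\sigma$ and $b\uparrow1$ shows that $\int\kappa(\langle x,x'\rangle)\,d\sigma(x')=1$. We need three further facts.

(a) *We have $\kappa(t)\le C(1-t)^{-m}$.* Since $1-\tau^2u\ge(1-u)^{\tau^2}$ on $[0,1]$, the expectation in $\kappa$ is at most
$$Cn^{m/2}\int_{|y|<1}(1-|y|^2)^{(1-t)n'/2-1/2}\,dy\le C(1-t)^{-m/2}.$$

(b) *We have $\kappa_b(t)\le C\Lambda^{m/2}\Delta(x,x')^{-m}$.* For $t\le0$, use (a). For $t>0$, the indicator forces $|Y|\le\sqrt2\,b\le\frac12$. On that ball, the density of $Y$ times $(1-\tau^2|y|^2)^{-n'}$ is at most $Cn^{m/2}$. The expectation is thus at most $Cn^{m/2}b^m$, and $\sqrt{2-2t}\ge\Delta(x,x')$.

(c) *On $(-1,1)$ we have $\kappa(t)=\sum_jA_jt^j$, with every $A_j\ge0$.* Both $(1-t)^{-m/2}$ and $(1-\frac12|Y|^2-\frac t2|Y|^2)^{-n'}$ have nonnegative Taylor coefficients in $t$. Tonelli's theorem and (a) give absolute convergence.

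Let $\kappa^J(t)=\sum_{j\le J}A_jt^j$ and $t_0=\sqrt{1-\eta^2}$. For $|t|\le t_0$,
$$|\kappa(t)-\kappa^J(t)|\le t_0^{J/2}\kappa(\sqrt{t_0})\le1/s$$
if $J=\lceil C\Lambda\rceil$ with $C$ large. On $[-1,1]$ we have $|\kappa^J|\le\kappa^J(1)\le4\kappa(1-1/J)\le C\Lambda^m$. Together with (b), this yields
$$\kappa_b(t)\le\kappa^J(t)+1/s+C\Lambda^m\,\mathbb I(\Delta\le\eta)\,\Delta^{-m}.$$

Odd powers of $t$ integrate to zero under $\sigma$, so $c_J=\int\kappa^J\,d\sigma$ lies between $0$ and $\int\kappa\,d\sigma=1$. Let $\Psi(x)$ be the vector $(\sqrt{A_j}\,x^{\otimes j})_{j\le J}$ minus its $\sigma$-mean. Then $\langle\Psi(x),\Psi(x')\rangle=\kappa^J(t)-c_J$. Integrating the last display against $\nu$ proves the lemma. □

### A.3 Proof of Theorem 5.1

**Theorem.** If $C_0\Lambda^3\le n\le s$, then $R_{\rm gen}\ge\Lambda^{-C}(n/s)^{\gamma_{\rm gen}}$.

*Proof.* Put $\beta=1$ if $m\le2k$, and $\beta=k/(m-k)$ otherwise. Then
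$$0<\beta\le1,\qquad\beta(m-k)\le k,\qquad\gamma_{\rm gen}=\frac1{k(1+\beta)}.$$
Take $T=\lceil2\log_2s\rceil$. Let $M$ be the least positive integer for which $N=M^k$ satisfies
$$N^{1+\beta}\ge\Lambda^{4m+4}\,s/n.\tag{4}$$
In particular, $\Lambda^{2m+2}\le N\le s$.

By (1), $H_T^\circ/L\in\mathcal G$ whenever $W$ is regular. Rescale by $L$, so that the samples are $H_T^\circ(z_i)$ with $z_i$ IID uniform. We show that, for every estimator $\hat p$,
$$\mathbb P\big(W\text{ regular},\ d_W(\hat p,\text{law of }H_T^\circ(Z))\le a\big)=o(1).\tag{5}$$
This gives $R_{\rm gen}\ge a/(2L)$, which is the claimed bound.

**Step 1: a fixed guess almost never succeeds.** Let $\mu_{W_0}$ be the law of $H_0^\circ(Z)$. For regular $W$, (1) gives $|H_T^\circ-H_0^\circ|\le8a$. The event in (5) is therefore contained in
$$\mathcal S=\{W_0\text{ regular},\ d_W(\hat p,\mu_{W_0})\le9a\}.$$
We claim that $\mathbb P(\mathcal S)\le e^{-nN}$ for every deterministic $\hat p$.

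Fix one matrix $W_0^*$ in $\mathcal S$, if there is one. By (1), the support of $\mu_{W_0^*}$ is covered by $s^C$ balls of radius $a$ centered on the sphere. Every $W_0$ in $\mathcal S$ satisfies $d_W(\mu_{W_0},\mu_{W_0^*})\le18a$.

Since $\varphi_v=1$ on a cube of side $1/(2M)$, the measure $\mu_{W_0}$ dominates $2^{-k}N^{-1}\sum_{v\in\Gamma_0}\delta_{w_v^\circ}$. By Markov's inequality, at least half of the points $w_v^\circ$ must lie within $37\cdot2^ka=e^{-4}$ of one of the centers. These points are independent and uniform on the sphere. A cap of chordal radius $t\le1$ has measure at most $t^{n-1}$, so
$$\mathbb P(\mathcal S)\le2^N\big(s^Ce^{-4(n-1)}\big)^{N/2}\le e^{-nN}.$$

**Step 2: the finest level acts as noise.** With probability at least $1-4^ks^2/N_T=1-o(1)$, the $z_i$ are pairwise at distance at least $2/M_T$. Given such $z_i$, the vectors $W_T\Phi_T(z_i)$ are IID $\mathcal N(0,I_n/n)$. We may therefore replace the samples by
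$$x_i=h_i^\circ,\qquad h_i=H_{T-1}(z_i)+r_T\xi_i,$$
with fresh IID $\xi_i\sim\mathcal N(0,I_n/n)$. This changes $\mathbb P(\mathcal S)$ by $o(1)$. Given $V=(W_0,\dots,W_{T-1})$, the $x_i$ are now IID from a law $\nu_V$ with a continuous density on the sphere. The data are the pairs $(U_i,U_ix_i)$.

**Step 3: change of measure.** Call $V$ *good* if it is regular and $|\int\Psi\,d\nu_V|^2\le\Lambda^{m+1}/N$. Let $\mathcal E$ be the event that all of the following hold:

- (i) $|\frac1s\sum_i\Psi(x_i)|^2\le\Lambda^{m+1}/N$.
- (ii) $|h_i|\le4$ for all $i$.
- (iii) For every $\ell$, each $v\in\Gamma_\ell$ is the nearest point of $\Gamma_\ell$ to at most $n_\ell=C(s/N_\ell+\Lambda)$ of the $z_i$.
- (iv) $|U_ix_i|\le b$ for all $i$.

Given $z_1,z_2$ with $\|z_1-z_2\|\ge2/M$, the points $x_1,x_2$ are independent and uniform, because they use disjoint columns. Consequently
$$\mathbb E\Big|\int\Psi\,d\nu_V\Big|^2=\mathbb E\langle\Psi(x_1),\Psi(x_2)\rangle\le C\Lambda^m/N.$$
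Since $N\le s$, the mean of the left side of (i) obeys the same bound. Markov's inequality shows that $V$ is good and (i) holds with probability $1-o(1)$. Condition (ii) holds with probability $1-o(1)$ by (3), and (iii) by Chernoff's bound. So does (iv), since each coordinate of $U_ix_i$ exceeds $t$ in absolute value with probability at most $2e^{-nt^2/2}$.

Let $V'$ share $W_0$ with $V$ and have independent copies of the other levels. Averaging over these copies, define
$$\bar{\mathcal L}=\mathbb E_{V'}\Big[\mathbb I(V'\text{ good})\prod_i\mathcal L_{\nu_{V'}}(U_i,U_ix_i)\Big].$$
Consider the reference law under which the data are measurements of $\sigma$, independent of $W_0$. With respect to it, $\bar{\mathcal L}$ is the density of the true law of $(W_0,\text{data})$ restricted to $\{V\text{ good}\}$. Step 1 gives $\mathcal S$ reference probability at most $e^{-nN}$. Splitting according to whether $\bar{\mathcal L}\le e^{nN/2}$, we get
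$$\mathbb P(\mathcal S)\le o(1)+e^{-nN/2}+e^{-nN/2}\,\mathbb E[\bar{\mathcal L}\,\mathbb I(\mathcal E)].$$
Integrating out the $U_i$ with condition (iv), we see that it suffices to prove
$$\mathbb E\Big[\mathbb I\big(V'\text{ good, (i)–(iii)}\big)\prod_iF_{\nu_{V'}}(x_i)\Big]\le2e^{nN/4}.\tag{6}$$

**Step 4: one factor for each scale.** Fix a good $V'$, and let $H'$ be its field $H_{T-1}$. For a unit vector $x$, write $\Delta_z=\Delta(x,H'(z)^\circ)$. Put $\eta_\ell=2^{1-\ell}\eta$ and
$$S_\ell=\{x:\Delta_z\le\eta_\ell\text{ for some }z\}.$$

Fix $z$, and let $X'=(H'(z)+r_T\xi)^\circ$. If $P$ projects onto $x^\perp$, then
$$\Delta(x,X')=\frac{|P(H'(z)+r_T\xi)|}{|H'(z)+r_T\xi|}.$$
By (1), (3) and Cauchy–Schwarz, $\mathbb E\,\Delta(x,X')^{-2m}\le Cr_T^{-2m}$. We use this bound directly when $\Delta_z\le8r_T$, noting that $8r_T\le\eta$.

When $\Delta_z>8r_T$ and $|\xi|\le2$, we have $\Delta(X',H'(z)^\circ)\le4r_T$, and hence $\Delta(x,X')\ge\Delta_z/2$. The event $|\xi|>2$ contributes at most $Cr_T^{-m}e^{-n/4}\le s^{-2}$ to $\mathbb E\,\Delta(x,X')^{-m}$. In both cases,
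$$\mathbb E_\xi\,\frac{\mathbb I(\Delta(x,X')\le\eta)}{\Delta(x,X')^m}\le s^{-2}+\frac{C\,\mathbb I(\Delta_z\le2\eta)}{\max(\Delta_z,r_T)^m}\le s^{-2}+C\sum_{\ell<T}2^{m\ell}\,\mathbb I(\Delta_z\le\eta_\ell).$$

If $\Delta_z,\Delta_{z'}\le\eta_\ell$, then $\Delta(H'(z)^\circ,H'(z')^\circ)\le2\eta_\ell<r_\ell/6$. By (1) and (2), this forces $\|z-z'\|<2/M_\ell$. So the set $\{z:\Delta_z\le\eta_\ell\}$ has measure at most $4^k/N_\ell$, and it is empty unless $x\in S_\ell$.

Put $f(x)=2/s+\langle\Psi(x),\int\Psi\,d\nu_{V'}\rangle$. Since $V'$ is good and $N\ge\Lambda^{2m+2}$, we have $|f|\le\frac12$. Integrate over $z$, apply Lemma A.1, and use $1+f+u\le e^f(1+2u)$ for $u\ge0$. This gives
$$F_{\nu_{V'}}(x)\le e^{f(x)}\prod_{\ell<T}\big(1+u_\ell\,\mathbb I(x\in S_\ell)\big),\qquad u_\ell=C\Lambda^m\,\frac{2^{m\ell}}{N_\ell}.\tag{7}$$

By (i) and (4), the factors $e^{f(x_i)}$ and the factors with $\ell=0$ have product, over all $i$, at most
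$$\exp\big(2+C\Lambda^{m+1}s/N\big)\le e^{nN/4}.$$

**Step 5: agreement at a finer scale costs more than it gains.** For $1\le\ell<T$ and $v\in\Gamma_\ell$, let $B_v$ be the event that some $z_i$ with nearest grid point $v$ has $x_i\in S_\ell$ and $|h_i|\le4$.

We first bound the gain from $B_v$. Using $\log(1+u)\le u^\beta/\beta$ and (4),
$$\frac s{N_\ell}\log(1+u_\ell)\le C\Lambda^m\frac s{N^{1+\beta}}\,2^{\ell(\beta(m-k)-k)}\le\frac n{\Lambda^2}.$$
Also $\log(1+u_\ell)\le C\Lambda$. Since $n\ge C_0\Lambda^3$, it follows that $n_\ell\log(1+u_\ell)\le n/(2^kT)$. On (ii) and (iii), the product of the remaining factors in (7) is therefore at most
$$\exp\Big(\frac n{2^kT}\sum_{\ell=1}^{T-1}\sum_{v\in\Gamma_\ell}\mathbb I(B_v)\Big).\tag{8}$$

We now bound the mean of (8), given a good $V'$ and all the $z_i$. Split each $\Gamma_\ell$ into $2^k$ classes by the parities of the grid coordinates, which is possible because $M_\ell$ is even. Fix one class, and condition also on all the $\xi_i$ and on all columns of $V$ outside this class.

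If the nearest grid point of $z_i$ is a point $v$ of the class, then $h_i$ depends on no unconditioned column other than $w_v$. The coefficient of $w_v$ in $h_i$ is at least $2^{-k/2}r_\ell$. In particular, the events $B_v$ of the class are conditionally independent.

The set $\{h:|h|\le4,\ h^\circ\in S_\ell\}$ lies within $4\eta_\ell$ of $\{\lambda H'(z)^\circ:|\lambda|\le4,\ z\in[0,1]^k\}$. By (1), it is covered by $s^C$ balls of radius $5\eta_\ell$. Our choice of $\eta$ gives $5\eta_\ell/(2^{-k/2}r_\ell)\le e^{-3}$. By (3), each $B_v$ has conditional probability at most $s^Ce^{-5n/2}\le e^{-2n}$. Thus, for each class,
$$\mathbb E\exp\Big(n\sum_{v\in\text{class}}\mathbb I(B_v)\Big)\le(1+e^{-n})^{N_\ell}\le2.$$
There are fewer than $2^kT$ classes in all, so Hölder's inequality bounds the mean of (8) by $2$. This proves (6), and hence (5). □

### A.4 Proof of Theorem 5.2

**Theorem.** If $C_0\Lambda^3\le n\le s$, then $R_{\rm rec}\ge\Lambda^{-C}(n/s)^{\gamma_{\rm rec}}$.

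*Proof.* The risk is nonincreasing in $m$, so we may assume $m\ge k$. Take
$$T=1+\Big\lceil\frac1m\log_2\frac sn\Big\rceil,\qquad M=\big\lceil\Lambda\,2^{T(m-k)/k}\big\rceil.$$
Then $L\le C\Lambda^2(s/n)^{\gamma_{\rm rec}}$, and
$$N_T\ge\Lambda^2s/n,\qquad\sum_{\ell\le T}\frac{2^{m\ell}}{N_\ell}\le\frac C\Lambda.\tag{9}$$
Use the generator $H_T/L$, which is in $\mathcal G$ for regular $W$, and rescale by $L$. It suffices to show that the event $\mathcal S=\{W\text{ regular},\ |\hat x-H_T(z_1)|\le\frac15\}$ has probability $o(1)$.

Give the estimator the following information $\mathcal F$, which determines all measurements except the first:

- the matrices $W_0,\dots,W_{T-1}$;
- the pairs $(z_i,\Theta_i)$ for $i\ge2$;
- the vectors $\Theta_iw_v$, for $i\ge2$ and $v\in\Gamma_T$ with $\varphi_v(z_i)\ne0$.

Let $\mathcal O$ be the event that each $v\in\Gamma_T$ occurs in this list for at most $n/(2m)$ indices $i$. By (9) and Chernoff's bound, $\mathbb P(\mathcal O)=1-o(1)$. Given $\mathcal F$, the columns of $W_T$ are independent Gaussians with covariances $P_v/n$. On $\mathcal O$, each $P_v$ is a projection of rank at least $n/2$. Hence, on $\mathcal O$, the vector $y_1$ almost surely has a Gaussian density $f_z$ given $\mathcal F$, $\Theta_1$ and $z_1=z$.

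Divide the latent space into $N$ cubes $Q$ of side $1/M$, and put $f_Q=\int_Qf_z\,dz$. On $\mathcal S$, the point $z_1$ belongs to $\{z:|\hat x-H_0(z)|<\frac14\}$. By (2), this set meets at most $C$ of the cubes, and the estimator can list them. For any $B>0$, therefore,
$$\begin{aligned}\mathbb P(\mathcal S)&\le o(1)+\mathbb P(|y_1|>B)+C\,\mathbb E\Big[\mathbb I(\mathcal O)\int_{|y|\le B}\max_Qf_Q\Big]\\&\le o(1)+\frac{2m}{B^2}+CB^{m/2}\Big(\mathbb E\Big[\mathbb I(\mathcal O)\sum_Q\int f_Q^2\Big]\Big)^{1/2}.\end{aligned}\tag{10}$$

Let $\tilde H$ be a conditionally independent copy of $H_T$ given $\mathcal F$. Then $\int f_zf_{z'}$ is the conditional density at zero of $\Theta_1(H_T(z)-\tilde H(z'))$. For fixed $u$, the density of $\Theta_1u$ is at most $|u|^{-m}$. Fatou's lemma, applied to averages over small balls, gives
$$\mathbb E\Big[\mathbb I(\mathcal O)\int f_zf_{z'}\Big]\le\mathbb E\big[\mathbb I(\mathcal O)\,|H_T(z)-\tilde H(z')|^{-m}\big].$$

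We bound the right side in two ways, using (3). It is at most $Cr_T^{-m}$, by the unrevealed part of a column with $\varphi_v(z)\ge2^{-k/2}$. If $\ell<T$ and $\|z-z'\|\ge2/M_\ell$, it is also at most $Cr_\ell^{-m}$, by the independent summand $r_\ell W_\ell(\Phi_\ell(z)-\Phi_\ell(z'))$. For $z,z'$ in the same cube $Q$, it is consequently at most
$$C\sum_{\ell\le T}2^{m\ell}\,\mathbb I(\|z-z'\|\le2/M_\ell).$$
Integrating over $z,z'$ and using (9), the last expectation in (10) is at most $C/\Lambda$. Taking $B=\Lambda^{1/(2m)}$ gives $\mathbb P(\mathcal S)=o(1)$. □

### A.5 Proof of Theorem 5.3

**Theorem.** If $n\le s$ and $0<\alpha<1$, then $\mathbb E\,d_W(p_{\hat G},p_G)\le C_\alpha(n\Lambda/s)^{(1-\alpha)/(2k)}$ for every $G\in\mathcal G$.

*Proof.* The minimizer exists because $\mathcal G$ is compact in the uniform norm. For a fixed signal $x'$, the mean of $D_{x,\omega}$ is $e^{-\omega^2|x-x'|^2/2}$. Put
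$$\chi=p_G-p_{\hat G},\qquad\zeta=\max_{x,\omega}\Big|\int e^{-\omega^2|x-x'|^2/2}\,d\chi(x')\Big|\le1.$$
By the definition of $\hat G$, the number $\zeta$ is at most twice the largest deviation of an empirical discriminator mean from its expectation.

Apply Hoeffding's inequality on an $s^{-3}$-net of the parameters $(x,\omega)$, which has at most $s^{Cn}$ points. The empirical and true means have expected Lipschitz constant at most $Cs\sqrt n$ in these parameters. We obtain
$$\mathbb E\zeta\le C\sqrt{n\Lambda/s}.$$

Now fix the data and put $\delta=\max(\zeta,s^{-1/2})^{1/k}$. We prove, for every integer $d\ge1$, that
$$d_W(p_G,p_{\hat G})\le C_d\,\delta^{1-2k/d}\log(2/\delta).\tag{11}$$
Taking $d>4k/\alpha$ and applying Jensen's inequality then proves the theorem.

Let $A$ be a standard Gaussian $d\times n$ matrix, and write $A\chi$ for the image of $\chi$ under $A$. For $\xi\in\mathbb R^d$ with $|\xi|\le s$, its Fourier transform satisfies
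$$\mathbb E_A|\widehat{A\chi}(\xi)|^2=\iint e^{-|\xi|^2|x-x'|^2/2}\,d\chi(x)\,d\chi(x')\le2\zeta.$$

Let $\mathcal Q_j$ be the dyadic partition of $\mathbb R^d$ with side $r=2^{-j}$, for $0\le j\le J=\lceil\log_2(1/\delta)\rceil$. Shift all these partitions by one uniform vector in $[0,1]^d$. Two points $u,u'$ then share a cube of $\mathcal Q_j$ with probability
$$\prod_{l=1}^d\big(1-|u_l-u'_l|/r\big)_+=\mathbb E\,e^{i\langle\xi,u-u'\rangle},$$
where the coordinates of $r\xi$ are independent with density $(1-\cos t)/(\pi t^2)$. We have $\mathbb P(|\xi|>s)\le C_d/(rs)$ and $1/r\le2s^{1/4}$. Hence
$$\mathbb E\sum_{Q\in\mathcal Q_j}(A\chi)(Q)^2=\mathbb E|\widehat{A\chi}(\xi)|^2\le2\zeta+\frac{C_d}{rs}\le C_d\,\delta^k.$$

Next we count occupied cubes. Cut the latent space into $r^{-k}$ cubes of side $r$. By Dudley's entropy bound and Gaussian concentration, the image of each one under $AG$ or $A\hat G$ has diameter at most $C_{d,p}\,r$ in $L^p$, for every finite $p$. So the expected number of cubes of $\mathcal Q_j$ that meet either projected support is at most $C_dr^{-k}$. Likewise, the diameter $\ell_0$ of the union of the projected supports has all moments bounded independently of $n$.

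Matching mass first within the finest cubes, and then within successively coarser ones, gives the standard inequality (see [Weed & Bach (2019)])
$$d_W(Ap_G,Ap_{\hat G})\le\sqrt d\,2^{-J}+\sum_{j=0}^J\ell_j\sum_{Q\in\mathcal Q_j}|(A\chi)(Q)|,\tag{12}$$
where $\ell_j=\sqrt d\,2^{1-j}$ for $j\ge1$. By Cauchy–Schwarz, the $j$th term has mean at most $C_dr^{1-k/2}\delta^{k/2}$. This is at most $C_d\delta$, because $k\ge2$ and $r\ge\delta/2$.

Finally, round $Z$ to the grid of mesh $2^{-J}$. This replaces $p_G,p_{\hat G}$ by measures $p,p'$ with at most $C\delta^{-k}$ atoms each. The rounding costs $C\delta$ in $d_W$ before projection, and $C_d\delta$ in expectation after it. Thus
$$\mathbb E\,d_W(Ap,Ap')\le C_d\,\delta\log(2/\delta).$$
For $u\ne0$ we have $\mathbb P(|Au|\le t|u|)\le t^d$. So, with probability at least $\frac34$, every pair of atoms satisfies $|x-x'|\le C\delta^{-2k/d}|A(x-x')|$. By Markov's inequality, some such $A$ also has $d_W(Ap,Ap')\le C_d\,\delta\log(2/\delta)$. Lifting an optimal coupling of $Ap$ and $Ap'$ to the atoms proves (11). □

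### A.6 Proof of Theorem 5.4

**Theorem.** If $m>k$ and $n\le s$, then both $R_{\rm rec}$ and $R_{\rm gen}$ are at most $C\Lambda(n\Lambda^2/s)^{1/k-1/m}$.

*Proof.* Put $\delta=(n\Lambda^2/s)^{1/k}$ and $\lambda=\sqrt{6\Lambda}$. We may assume $\delta<1$. Split the data into two halves, and use each half to train a decoder for the other.

For each dyadic $r\in(\delta/2,1]$, choose a set $\hat S_r$ of at most $Cr^{-k}$ points of the unit ball such that every training pair satisfies
$$\min_{x\in\hat S_r}|y_i-\Theta_ix|_\infty\le\lambda r.$$
If there is no such set, take $\hat S_r=\{0\}$. A fixed $r$-net of the range of $G$ qualifies with probability at least $1-2m/s^2$.

We use two facts from [Blumer et al. (1989)]. Unions or intersections of $j$ sets from a class of VC dimension $v$ form a class of dimension at most $2vj\log_2(3j)$. Also, with probability $1-s^{-2}$, every set in a class of dimension $v$ that contains all of $\lfloor s/2\rfloor$ IID points has probability at least $1-Cv\Lambda/s$.

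The pairs $(\Theta,y)$ that satisfy the displayed condition form a union of at most $Cr^{-k}$ intersections of $2m$ halfspaces in $\mathbb R^{m(n+1)}$. Such sets have VC dimension at most $Cnr^{-k}\Lambda$. Let $\hat S=\bigcup_r\hat S_r$, so that $|\hat S|\le C\delta^{-k}$. For a fresh pair $(\Theta,\Theta X)$, define
$$\hat x\in\arg\min_{x\in\hat S}|\Theta(X-x)|_\infty,\qquad\rho=|\Theta(X-\hat x)|_\infty.$$
Outside a set of training data of probability $C\Lambda/s^2$, we have
$$\mathbb P(\rho>\lambda r)\le C(\delta/r)^k\quad\text{for every chosen }r.$$
Fix such training data. Summing over the $O(\Lambda)$ scales and using $k\ge2$ gives $\mathbb E\min(\rho,\lambda)^2\le C\Lambda^2\delta^2$.

Let $K$ be the maximum of $|X-x|/|\Theta(X-x)|_\infty$ over $x\in\hat S\setminus\{X\}$, with $K=0$ if that set is empty. A union bound gives $\mathbb P(K>u)\le|\hat S|u^{-m}$. Since $m\ge3$, we get $\mathbb EK^2\le C\delta^{-2k/m}$. Now $|X-\hat x|\le\min(2,K\rho)$, so Cauchy–Schwarz yields
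$$\mathbb E|X-\hat x|\le2\,\mathbb P(\rho>\lambda)+\mathbb E[K\min(\rho,\lambda)]\le C\Lambda\,\delta^{1-k/m}.$$
The exceptional training data add only $C\Lambda/s^2$. This proves the bound on $R_{\rm rec}$.

For $R_{\rm gen}$, output the empirical measure of all $s$ reconstructions. Its expected distance from the empirical measure of the $X_i$ obeys the same bound. The latter measure is within $C\Lambda s^{-1/k}$ of $p_G$ in expectation, by the inequality (12) applied in the latent cube and the Lipschitz property of $G$. Since $s^{-1/k}\le\delta^{1-k/m}$, the proof is complete. □
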